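\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ol}{\overline}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oz}{\mathcal{O}_0}
\newcommand{\Oo}{\mathcal{O}_1}
\newcommand{\Ores}{\mathcal{O}_{\mathrm{res}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\na}{N_a}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\begin{document}
\pagestyle{headings}

\title{One resolution refutation replaces all SAT queries of a polynomial-space algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many calls to a SAT solver are needed for tasks such as computing a maximal autarky, and whether fewer calls must be harder calls. If the solver returns resolution refutations, and hardness is measured by their length, then there is no such trade-off beyond a polynomial. For every polynomial-space algorithm with a SAT oracle, making any number of adaptive queries, we compute from the input \emph{one} clause-set of polynomial size. Its resolution length is polynomially related to the least cost of a computation, counting the steps and the resolution lengths of the unsatisfiable queries. Each of its refutations yields a complete computation, in time polynomial in the input and the refutation. For algorithms with a unique output, a variant needs only the set of variables in the refutation, provided the refutation has length at most $2^k$, for a freely chosen polynomial $k$. In contrast, if the solver returns only satisfying assignments, then no polynomial-time algorithm computes maximal autarkies on $n$ variables with $(1-\ve)\log_2 n$ calls, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Under that assumption, this proves a conjecture of Kullmann and Marques-Silva.
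\end{abstract}

\section{Introduction}
\label{sec:intro}

Minimal unsatisfiable subsets, minimal correction sets, backbones and maximal autarkies are all computed by calling a SAT solver repeatedly. Such algorithms are usually compared by their number of calls \cite{JM16}. This number can mislead, since a call which does the work of many may be much harder; for autarkies the effect was seen in experiments \cite{MIMML14}. Kullmann and Marques-Silva \cite{KM15} therefore asked for queries which are both few and simple. They also drew on a further resource: an unsatisfiable query has a refutation, and the solver can report on it. We show that with the refutation at hand, and with resolution length as the measure of simplicity, one query suffices for every polynomial-space algorithm.

An \emph{autarky} for a clause-set $F$ is a partial assignment satisfying each clause in which one of its variables occurs. Removing such clauses for as long as possible leaves the \emph{lean kernel} $\na(F)$. An autarky over $\var(F)$ is \emph{maximal} iff it assigns exactly the variables outside of $\na(F)$. By the autarky-resolution duality \cite{Ku00}, these are the variables which occur in no resolution refutation of $F$.

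\paragraph{Oracles and the cost of queries.}

The standard oracle $\Oo$ returns a satisfying assignment if there is one. With it, binary search finds a maximal autarky on $n$ variables in $\log_2 n+O(1)$ calls, using cardinality constraints. The oracle $\Oz$ returns, for an unsatisfiable query, the variables of some refutation. Combining both abilities, \cite{KM15} needs about $2\sqrt n$ calls and no cardinality constraints. That paper asks how the simplicity of queries should be formalised, and conjectures that $\Oo$ needs $\Omega(\log n)$ calls.

We measure an unsatisfiable query by the length of its shortest resolution refutation. Up to a polynomial, this is the running time of a clause-learning solver with optimal decisions and restarts \cite{PD11}. The \emph{cost} of a computation is its number of steps plus the sum of these lengths. The oracle $\Ores$ returns the refutation itself. We prove:

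\begin{enumerate}
\item Every polynomial-space algorithm using $\Oo$ can be replaced by one call of $\Ores$ (Theorem \ref{thm:main}). The query is computed in polynomial time, even if the algorithm makes exponentially many calls. If $\kappa$ is the least cost of a computation on input $x$, then the resolution length of the query lies between $\sqrt\kappa$ and $\poly(|x|)\cdot\kappa$. From \emph{every} refutation we obtain a computation, with certificates for all oracle answers, in time polynomial in $|x|$ and the length of the refutation.
\item If the output is unique, then one call of $\Oz$ and polynomial time suffice, provided the solver's refutation has length at most $2^k$ (Theorem \ref{thm:var}). The query has size polynomial in $|x|$ and $k$.
\item Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time algorithm computes even the lean kernel with $(1-\ve)\log_2 n$ calls of $\Oo$ (Theorem \ref{thm:lower}).
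\end{enumerate}

The first two results concern the existence and the decoding of refutations. We do not claim that present solvers will find them quickly. In particular, satisfiable queries are cheap in our measure, and the search for their solutions becomes part of the search for the one refutation.

\paragraph{The general approach.}

The query asserts that a table with $O(k)$ rows holds a set of configurations which contains the initial one, is closed under the steps of the algorithm, and contains no halting configuration. A row may avoid the step ``answer unsatisfiable'' by exhibiting a satisfying assignment. Any computation refutes this assertion. Conversely, after a suitable restriction, each clause of a refutation of length at most $2^k$ mentions only a fraction of the rows. We then walk through the refutation, writing reachable configurations into the table and reusing the rows which are no longer mentioned. The walk can only end in a halting configuration.

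\paragraph{Related literature.}

The closest work is that of Atserias and M\"uller \cite{AM20}. From a clause-set $F$ they build a formula which has a short refutation if $F$ is satisfiable, by an argument of Pudl\'ak \cite{Pu03}, and only exponentially long ones otherwise; see \cite{dRGNPRS21} for a simplified proof. Arteche, Atserias, de Rezende and Khaniki \cite{AARK25} showed that a satisfying assignment can be extracted from every short refutation. From these papers we take the blocks of variables which can be switched off (going back to \cite{DR03}), the derandomised restriction, and the walk through clauses mentioning few blocks.

For non-adaptive queries, which suffice for autarkies, a one-call algorithm can be assembled from those results and Lemma \ref{lem:mark} below. For adaptive queries one could apply them to the statement ``there is a certified computation of cost at most $\kappa$''. But then $\kappa$ must be known, and the formula grows with it. The size of our query does not depend on $\kappa$. This rests on two additions: blocks are reused along the computation, and the unsatisfiable queries are refuted in place, their refutations being recovered by projection. Long games were encoded into narrow resolution by Berkholz \cite{Be12}, and formulas whose short refutations must contain exponentially long paths appear in \cite{BT24}. Theorem \ref{thm:lower} combines the maximal answer sequences of Krentel \cite{Kr88} with the easy/hard argument of Kadin \cite{Ka88}.

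\paragraph{Applications.}

A maximal autarky is obtained from one call of $\Ores$, at most polynomially harder than the usual test that the lean kernel is lean (Corollary \ref{cor:aut}). Theorem \ref{thm:main} applies equally to adaptive procedures, such as deletion-based extraction of a minimal unsatisfiable subset, or binary search for weighted MaxSAT. It also covers the search for witnesses of true $\exists\forall$-formulas (Example \ref{exp:ea}).

\paragraph{Overview.}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:oracles} introduces the oracles and proves the lower bound for $\Oo$. Section \ref{sec:trans} presents the translation, with the main technical result Theorem \ref{thm:extract}. Section \ref{sec:alg} derives the one-call algorithms, and Section \ref{sec:concl} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

We largely follow the notation of \cite{KM15}. A clause is a finite set of literals without a complementary pair, and a clause-set is a finite set of clauses. The empty clause is $\bot$, the empty clause-set is $\top$, and $n(F):=|\var(F)|$. Applying a partial assignment $\vp$ to $F$ gives $\vp*F$. The \emph{projection} $C[V]$ of a clause $C$ consists of its literals with variable in $V$.

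A clause-set $F$ is satisfiable iff $\na(F)=\top$, and it is \emph{lean} if $\na(F)=F$. The lean kernel of a variable-disjoint union is the union of the lean kernels. We use the polynomial-time translation $t$ from \cite{MIMML14} and \cite[Section 4]{KM15}. The satisfying assignments of $t(F)$ encode precisely the autarkies over $\var(F)$, and $v\in\var(F)$ is true iff the encoded autarky assigns $v$. Thus
\[ L(F):=t(F)\cup\set{\var(F)} \]
is unsatisfiable iff $F$ is lean.

Clauses $C,D$ with $C\cap\ol D=\set{x}$ have the \emph{resolvent} $(C\cup D)\setminus\set{x,\ol x}$. A \emph{derivation} from $F$ is a sequence of clauses, each of which is an axiom (a clause of $F$) or the resolvent of two specified earlier clauses, its parents. Its \emph{length} is the number of clauses. It is a \emph{refutation} if it ends in $\bot$ and every other clause is a parent of a later one. We write $\var(R)$ for the set of variables in a refutation $R$, and $\res(F)$ for the least length of a refutation of $F$ (infinite for satisfiable $F$). The following facts are standard, and the transformations in (R1)--(R3) take polynomial time.

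\begin{description}
\item[(R1)] Consider a sequence of $s$ clauses ending in $\bot$, where each clause includes a clause of $F$, an earlier clause, or a resolvent of two earlier clauses. It can be turned into a refutation of $F$ of length at most $s$.
\item[(R2)] Substituting literals or constants for variables, and dropping satisfied or tautological clauses, does not increase the length needed for a refutation.
\item[(R3)] If $\vp$ falsifies exactly the literals of a clause $D$, then a refutation of $\vp*F$ gives a derivation of a subclause of $D$ from $F$, of the same length.
\item[(R4)] An unsatisfiable $F$ has a refutation of length at most $2^{n(F)+1}$, which can be found in time $2^{O(n(F))}\cdot\poly(|F|)$.
\end{description}

\section{Oracles}
\label{sec:oracles}

\begin{definition}\label{def:oracles}
Each of the following oracles reports whether its query is satisfiable.
\begin{itemize}
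\item $\Oo$ adds a satisfying assignment in the satisfiable case.
\item $\Oz$ adds $\var(R)$, for some refutation $R$, in the unsatisfiable case.
\item $\Ores$ adds some refutation $R$ in the unsatisfiable case.
\end{itemize}
\end{definition}
The first two are those of \cite[Section 3]{KM15}. There $\Oz$ is defined by tree refutations, which yield the same sets of variables.

\begin{definition}\label{def:alg}
A \textbf{SAT algorithm} $\A$ is a Turing machine calling $\Oo$, whose space, including queries, answers and output, is polynomially bounded. It may guess bits, and it may abort. A \textbf{computation} is a sequence of steps which halts without aborting, and in which every call receives some correct answer (repeated queries may receive different ones). Its \textbf{cost} is
\[ 1+(\text{number of steps})+\sum_{Q}\res(Q), \]
summed over the calls with an unsatisfiable query $Q$. The least cost of a computation on input $x$ is denoted by $\cost_\A(x)$.
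\end{definition}

\begin{example}\label{exp:A1}
The following is essentially algorithm $\A_1$ of \cite{KM15}. Start with $F':=F$, and while $L(F')$ is satisfiable, apply the autarky found to $F'$. The union of these autarkies, extended arbitrarily to the other variables which have vanished, is a maximal autarky. Only the last query is unsatisfiable, and it is $L(\na(F))$. So with
\[ \lambda(F):=\res(L(\na(F))) \]
every computation has cost between $\lambda(F)$ and $\lambda(F)+\poly(|F|)$.
\end{example}

\subsection{The standard oracle}

A lower bound for $\Oo$ needs an assumption: being a maximal autarky is a coNP-property, so one call suffices if $\mathrm{NP}=\mathrm{coNP}$. We assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, which holds unless the polynomial hierarchy collapses \cite{Yap83}.

\begin{theorem}\label{thm:lower}
Let $0<\ve<1$. Suppose a deterministic polynomial-time algorithm computes $\na(F)$, or a maximal autarky, for every $F$ and every oracle $\Oo$, using at most $(1-\ve)\log_2(n(F)+1)+O(1)$ calls. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
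\end{theorem}
\begin{prf}
A maximal autarky yields the lean kernel, so we consider the latter. We may assume that no query is repeated. Fix $\ell$, and consider $m$-tuples of clause-sets of size at most $\ell$ which do not contain $\bot$. Running the algorithm on the variable-disjoint union of a tuple decides all its members. The union has at most $m\ell$ variables. So we can choose $m=O(\ell^{1/\ve})$ such that the number of calls is at most $q$, where $K:=2^q\le m$.

A \emph{trace} for a tuple is a sequence of answers to the calls, where each positive answer comes with a satisfying assignment, while negative answers are unchecked. The algorithm is stopped if it exceeds its bounds on time or calls. The \emph{value} of a trace is the $q$-bit number formed by its answers, with the first answer most significant, padded with zeros.

A trace of maximal value has only correct answers. Otherwise we could make its first wrong answer positive and continue with negative answers, which increases the value. Hence a trace of maximal value has the correct output.

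Call $(F_1,\dots,F_i)$ \emph{hard} if all traces for all $m$-tuples with this prefix have value less than $K-i$. The empty sequence is hard, and no sequence of length $K$ is. Take a hard sequence of greatest length $i<K$. We claim that $F$ is unsatisfiable iff some tuple with prefix $(F_1,\dots,F_i,F)$ has a trace of value $K-i-1$ whose output declares $F$ unsatisfiable. Indeed, every trace of this value is maximal for its tuple, and thus correct. And such a trace exists, since $(F_1,\dots,F_i,F)$ is not hard. So with the hard sequence as advice, unsatisfiability at size $\ell$ has polynomial certificates.
\end{prf}

\subsection{What the variables of a refutation tell}

\begin{definition}\label{def:comb}
Consider pairwise variable-disjoint clause-sets $K_{j,0},K_{j,1}$, $1\le j\le m$, none containing $\bot$. With new variables $s_1,\dots,s_m$ their \textbf{combination} is
\[ K^*:=\set{\set{s_1,\dots,s_m}}\cup\set{\set{\ol{s_j}}\cup C : 1\le j\le m,\ C\in K_{j,0}\cup K_{j,1}}. \]
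A refutation $R$ of $K^*$ \textbf{marks} $K_{j,\beta}$ if $\var(R)\cap\var(K_{j,\beta})\ne\emptyset$.
\end{definition}

\begin{lemma}\label{lem:mark}
We have $\res(K^*)\le 1+m+\sum_j\min_\beta\res(K_{j,\beta})$. A refutation $R$ of $K^*$ of length $s$ marks at least one member of each pair, and every marked $K_{j,\beta}$ has $\res(K_{j,\beta})\le s$.
\end{lemma}
\begin{prf}
For the upper bound, derive all $\set{\ol{s_j}}$ and resolve them with the long clause. If neither member of pair $j$ were marked, then setting $s_j$ to $1$ and all other $s_i$ to $0$ would satisfy the axioms of $R$.

Now let $K_{j,\beta}$ be marked, and project the clauses of $R$ to $W:=\var(K_{j,\beta})$. A non-empty projection of an axiom lies in $K_{j,\beta}$. A non-empty projection of a resolvent is a resolvent of two earlier non-empty projections if the resolution variable is in $W$, and includes an earlier non-empty projection otherwise. On the way from an axiom with non-empty projection to $\bot$, the projection becomes empty at some step. That step resolves on a variable of $W$, so $\bot$ is a resolvent of two non-empty projections. Apply (R1).
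\end{prf}

\begin{corollary}\label{cor:unique}
Given $F_1,\dots,F_r$, each with at most one satisfying total assignment, one call of an arbitrary oracle $\Oz$ and polynomial time suffice to decide all $F_i$ and to find their satisfying assignments. If $\mathrm{UP}=\mathrm{NP}$, then one such call computes the lean kernel of any clause-set.
\end{corollary}
\begin{prf}
Inputs without variables or containing $\bot$ are trivial. For every other $i$ and each $v\in\var(F_i)$, form a pair of copies of $F_i\cup\set{\set v}$ and $F_i\cup\set{\set{\ol v}}$. One of them is unsatisfiable, and so is the combination of all pairs. By Lemma \ref{lem:mark}, the answer excludes a value for each variable of each $F_i$. At most one assignment remains to be tested for each $F_i$.

If $\mathrm{UP}=\mathrm{NP}$, then SAT reduces to clause-sets with at most one satisfying assignment. Apply this to $t(F)\cup\set{\set v}$ for all $v\in\var(F)$.
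\end{prf}

\section{The basic translation}
\label{sec:trans}

We first describe computations by a graph whose steps are conditional on unsatisfiability.

\begin{definition}\label{def:system}
A \textbf{search system} $S$, of size $|S|$, consists of:
\begin{itemize}
\item variables $Y=\set{y_1,\dots,y_p}$, whose assignments $u\in\set{0,1}^p$ are the \textbf{positions}, and a start position $u_0$;
\item a circuit of fan-in at most two, with inputs $Y$ and distinct output gates $f$ and $\sigma_{i,j}$ for $i\in\set{0,1}$, $1\le j\le p$; a position $u$ is \textbf{final} if $f(u)=1$, and its \textbf{successors} are $\sigma_i(u):=(\sigma_{i,j}(u))_j$;
\item a clause-set $G$ over $Y$ and further variables $Z$; the \textbf{guard} of $u$ is the clause-set $G(u):=\langle Y\to u\rangle*G$ over $Z$.
\end{itemize}
A \textbf{path} is a sequence $u_0,\dots,u_T$ such that for all $t<T$ the guard $G(u_t)$ is unsatisfiable and $u_{t+1}$ is a successor of $u_t$. Its \textbf{cost} is $1+\sum_{t<T}\res(G(u_t))$. It is \textbf{certified} if it comes with refutations of these guards, and it is a \textbf{run} if $u_T$ is final.
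\end{definition}

Let $\Gamma$ consist of the usual clauses defining each gate from its inputs. The translation says that the active blocks hold a set of non-final positions which contains $u_0$ and which no path can leave.

\begin{definition}\label{def:trans}
For $k\ge1$ let $M:=8(k+1)$. There are \textbf{blocks} $b=0,\dots,2M$. Block $0$ is the \textbf{root}, and the others form $M$ \textbf{pairs} $\set{2r-1,2r}$. Block $b$ has its own copies $Y^b,Z^b$ of $Y,Z$, copies of the gate variables, and further variables $a^b$ (``active''), $e^b$ (``evading'') and $\pi^b_{i,c}$ (``successor $i$ is in block $c$'') for $i\in\set{0,1}$, $c\ne b$. The copy of a clause $E$ in block $b$ is $E^b$. The clause-set $H_k(S)$ consists of:
\begin{enumerate}
\item[I] the \textbf{start clauses}: $\set{a^0}$, and unit clauses stating $Y^0=u_0$;
\item[II] for each $b$ the \textbf{circuit clauses}: $\set{\ol{a^b}}\cup E^b$ for $E\in\Gamma$, and $\set{\ol{a^b},\ol{f^b}}$;
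\item[III] for each $b$ the \textbf{guard clauses} $\set{\ol{a^b},\ol{e^b}}\cup E^b$ for $E\in G$;
\item[IV] for each $b,i$ the \textbf{pointer clause} $\set{\ol{a^b},e^b}\cup\set{\pi^b_{i,c}:c\ne b}$;
\item[V] for each $b,i,j$ and $c\ne b$ the \textbf{copy clauses}
\[ \set{\ol{a^b},\ol{\pi^b_{i,c}},a^c},\quad
\set{\ol{a^b},\ol{\pi^b_{i,c}},\ol{\sigma^b_{i,j}},y^c_j},\quad
\set{\ol{a^b},\ol{\pi^b_{i,c}},\sigma^b_{i,j},\ol{y^c_j}}. \]
\end{enumerate}
\end{definition}
$H_k(S)$ has $O(k^2|S|)$ literal occurrences and is computable in time $\poly(k,|S|)$.

\subsection{From runs to refutations}

\begin{lemma}\label{lem:upper}
If $S$ has a run of cost $\kappa$, then $\res(H_k(S))=O(k^2|S|\kappa)$.
\end{lemma}
\begin{prf}
Let the run be $u_0,\dots,u_T$; note $T+1\le\kappa$. Let $D^b_t$ be the clause falsified exactly by $a^b=1$, $Y^b=u_t$. For $t=T,\dots,0$ and all $b$ we derive a subclause of $D^b_t$. By (R3) we may set $a^b=1$, $Y^b=u_t$ and derive $\bot$, and by (R1) we may use the clauses $D^c_{t+1}$ as axioms.

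In $O(|S|)$ steps the circuit clauses yield unit clauses giving each gate of block $b$ its value at $u_t$. For $t=T$ this contradicts $\set{\ol{f^b}}$.

For $t<T$, let $u_{t+1}=\sigma_i(u_t)$. Adding $\ol{e^b}$ to every clause of a refutation of $G(u_t)$ derives $\set{\ol{e^b}}$ from the guard clauses. For each $c\ne b$, the copy clauses and the gate values yield $\set{\ol{\pi^b_{i,c}},\ol x}$ for every $x\in D^c_{t+1}$. Resolving with $D^c_{t+1}$ gives $\set{\ol{\pi^b_{i,c}}}$, in $O(p)$ steps altogether. Now the pointer clause yields $\bot$.

So $D^b_t$ takes $O(k|S|)$ steps, plus $\res(G(u_t))$ if $t<T$. We sum over $t$ and the $O(k)$ blocks, and finally resolve $D^0_0$ with the start clauses.
\end{prf}

\subsection{From refutations to runs}

Throughout this subsection, $R$ is a refutation of $H_k(S)$ of length $s\le2^k$.

A \emph{switching} is a partial assignment $\rho$ obtained as follows. Set $a^0=1$. In each pair choose one block $b$ and a bit $\beta$, set $a^b=0$, set all other variables of $b$ to $\beta$, and set $a^{b'}=1$ for the partner $b'$. The $M+1$ blocks with $\rho(a^b)=1$ are \emph{live}. The variables not assigned by $\rho$ are \emph{free}; they all belong to live blocks.

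\begin{lemma}\label{lem:switch}
In polynomial time we can find a switching $\rho$ such that every clause of $R$ not satisfied by $\rho$ has free variables from at most $w:=\frac52k+1$ blocks.
\end{lemma}
\begin{prf}
We treat the pairs in turn. A clause has weight $0$ if it is already satisfied. Otherwise it has weight $(4/3)^j$, where $j$ is the number of treated pairs in which it has a variable. Initially the total weight is at most $s$.

There are four choices for a pair, and each literal over the variables of the pair is satisfied by at least one of them. So on average over the four choices no weight increases, and we take a choice which does not increase the total. In the end every clause which is not satisfied has $(4/3)^j\le 2^k$, whence $j\le\frac52k$. Each pair has one live block, and the root adds one more.
\end{prf}

Suppose that during the walk a block holds a position $u$. We cannot afford to decide $G(u)$, let alone to find a satisfying assignment. Instead we test whether $R$ itself contains enough material to refute $G(u)$.

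\begin{definition}\label{def:closure}
For a block $b$, read the projections $C[Z^b]$, $C\in R$, as clauses over $Z$. For a position $u$, let $\D(b,u)$ be the least set of such projections which contains every projection that includes a clause of $G(u)$, a member of $\D(b,u)$, or a resolvent of two members of $\D(b,u)$.
\end{definition}
This set has at most $s$ elements and is computable in polynomial time. If $\bot\in\D(b,u)$, then (R1) yields a refutation of $G(u)$ of length at most $s$. If not, then $G(u)$ may still be unsatisfiable, but the walk can proceed as if it were satisfiable.

\begin{theorem}\label{thm:extract}
From a refutation $R$ of $H_k(S)$ of length $s\le2^k$ we can compute, in time $\poly(k,|S|,s)$, a certified run of $S$ with fewer than $s$ steps and of cost at most $s^2$.
\end{theorem}
\begin{prf}
Fix $\rho$ from Lemma \ref{lem:switch}. We walk from the last clause of $R$ towards the axioms.

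\smallskip\noindent\emph{The state.}
Let $C$ be the current clause. A block is \emph{open} if it has a free variable in $C$. Each open block is either \emph{evading} or \emph{pointing}, and a pointing block $b$ has two live \emph{targets} $c_0,c_1\ne b$. The root, the open blocks and their targets carry a position as their \emph{label}; no other block does. For each label we store a certified path ending in it.

The state defines an extension $\psi$ of $\rho$. For an open block $b$ with label $u$, it sets $Y^b=u$ and gives the gates of $b$ their values at $u$. Furthermore:
\begin{itemize}
\item If $b$ is pointing, then $e^b=0$, all of $Z^b$ is set to $0$, and $\pi^b_{i,c}=1$ iff $c=c_i$.
\item If $b$ is evading, then $e^b=1$, all $\pi^b_{i,c}$ are set to $0$, and $Z^b$ stays unassigned.
\end{itemize}
So $\psi$ assigns all variables of $C$, except for the $Z$-variables of evading blocks. We maintain:
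\begin{enumerate}
\item[(a)] The root has label $u_0$, and no open block has a final label. If a pointing block has label $u$, then its target $c_i$ has label $\sigma_i(u)$.
\item[(b)] $\psi$ satisfies no literal of $C$.
\item[(c)] If $b$ is evading with label $u$, then $C[Z^b]\notin\D(b,u)$.
\end{enumerate}
These hold at the start, where $C=\bot$ and only the root is labelled. By (b) and Lemma \ref{lem:switch}, at most $w$ blocks are open. Hence at most $1+3w=\frac{15}2k+4$ of the $8k+9$ live blocks are labelled, and at least three are not.

\smallskip\noindent\emph{One step.}
Let $C$ be the resolvent of $C_0,C_1$ on the variable $v$. If $v$ is free and its block $b$ is not open, then we first open $b$ as follows. If $b$ has no label, it gets the label $u_0$. Let $u$ be its label.
\begin{itemize}
\item If $u$ is final, we stop and output the certified path to $u$.
\item Otherwise, if $\bot\in\D(b,u)$, then $b$ becomes pointing. We take two unlabelled live blocks as its targets and label them $\sigma_0(u),\sigma_1(u)$. The refutation of $G(u)$ obtained from $\D(b,u)$ extends the certified path to these labels.
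\item Otherwise $b$ becomes evading.
\end{itemize}
Since $C$ has no free variable of $b$, (b) is preserved. So is (c), because $C[Z^b]=\bot$.

Next we choose a parent $C'$. If $\psi$ assigns $v$, we take the parent whose literal on $v$ is false. Otherwise $v\in Z^b$ for an evading block $b$, with label $u$ say, and $C[Z^b]$ is the resolvent of $C_0[Z^b]$ and $C_1[Z^b]$. By (c) one of these two is not in $\D(b,u)$, and we take the corresponding parent.

Apart from its literal on $v$, the clause $C'$ is contained in $C$. So (b) holds for $C'$. For an evading block $b'$ with $v\notin Z^{b'}$ we have $C'[Z^{b'}]\subseteq C[Z^{b'}]$. The sets $\D$ are closed under passing to larger projections, so (c) holds for $C'$ as well.

Finally we move to $C'$, close the blocks without a free variable in $C'$, and erase the labels which are no longer required. This preserves (a)--(c).

\smallskip\noindent\emph{The walk never reaches an axiom.}
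Suppose $C$ is an axiom. By (b) it is not satisfied by $\rho$. So it is a start clause for $Y^0$, or a clause of type II--V for a live block $b$. In the first case the root is open, and (a) contradicts (b). In the second case $C$ has a free variable of $b$, so $b$ is open, with label $u$ say.
\begin{itemize}
\item A circuit clause is satisfied by $\psi$, since the gates have their correct values and $u$ is not final.
\item For a guard clause, (b) implies that $b$ is evading and that all its $Y^b$-literals are false. Then $C[Z^b]\in G(u)$, contradicting (c).
\item A pointer clause is satisfied by $e^b$ or by $\pi^b_{i,c_i}$.
\item For a copy clause, (b) implies that $b$ is pointing and $c=c_i$. So $c$ is live and $a^c$ is true. If $C$ contains the variable $y^c_j$, then $c$ is open with label $\sigma_i(u)$, whence $\psi(y^c_j)=\psi(\sigma^b_{i,j})$. In each case $C$ is satisfied.
\end{itemize}

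Every step leads to an earlier clause of $R$. So the walk stops with a run after fewer than $s$ steps. Each step extends a stored path by at most one position, using a refutation of length at most $s$. Thus the run has fewer than $s$ steps and cost at most $1+(s-1)s\le s^2$. Each step of the walk takes polynomial time.
\end{prf}

\begin{example}\label{exp:counter}
Let $S$ be a $p$-bit counter with all guards $\set\bot$, where only the largest number is final, and let $k=p^2$. Then $H_k(S)$ has size $\poly(p)$, and $2^p\le\res(H_k(S))\le\poly(p)\cdot2^p$. So the run recovered from a refutation can be exponentially longer than the clause-set.
\end{example}

\section{The new algorithm}
\label{sec:alg}

The queries of an algorithm are not known in advance, so we need one clause-set whose instantiations represent all of them.

\begin{definition}\label{def:univ}
Let $Q=\set{C_1,\dots,C_{r'}}$, $r'\le r$, be a clause-set over $z_1,\dots,z_r$. Its \textbf{code} sets the bit $d_j$ iff $j\le r'$, and the bit $m_{j,x}$ iff $j\le r'$ and $x\in C_j$. Here $1\le j\le r$, and $x$ ranges over the $2r$ literals. With new variables $h_{j,x}$, the clause-set $U_r$ has for all $j$ the clause $\set{\ol{d_j}}\cup\set{h_{j,x}:x}$, and for all $j,x$ the clauses $\set{\ol{h_{j,x}},m_{j,x}}$ and $\set{\ol{h_{j,x}},x}$. Applying the code of $Q$ to $U_r$ gives $U_r(Q)$.
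\end{definition}

\begin{lemma}\label{lem:univ}
$\res(Q)\le\res(U_r(Q))\le(4r+1)\res(Q)$, and refutations can be converted in both directions in polynomial time.
\end{lemma}
\begin{prf}
Each $C_j$ has a derivation from $U_r(Q)$ of length $4r+1$: resolve $\set{h_{j,x}:x}$ with $\set{\ol{h_{j,x}},x}$ for $x\in C_j$, and with $\set{\ol{h_{j,x}}}$ for $x\notin C_j$. Conversely, substitute $x$ for $h_{j,x}$ if the bit $m_{j,x}$ is set, and $0$ otherwise. This turns $U_r(Q)$ into $Q$, and (R2) applies.
\end{prf}

\begin{lemma}\label{lem:sim}
For a SAT algorithm $\A$ we can compute from $x$ in polynomial time a search system $S_x$ whose runs describe exactly the computations of $\A$ on $x$. A run describing a computation of cost $\kappa$ has cost between $\kappa$ and $\poly(|x|)\cdot\kappa$.
\end{lemma}
\begin{prf}
Let $r=\poly(|x|)$ bound the space, so that after renaming variables every query has a code as in Definition \ref{def:univ}. A position consists of a configuration, a register of $O(r)$ bits, and a code. We let $G:=U_r$, where the $d_j,m_{j,x}$ are the code bits of the position. Unless stated otherwise the code is that of $\set\bot$, so that the guard has a refutation of length at most $4r+1$.

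For an ordinary step or a guess, the successors are the next configurations. At a call with query $Q$ there are two options:
\begin{itemize}
\item Successor $0$ is an intermediate position with the code of $Q$. Both of its successors are the configuration after the answer ``unsatisfiable''.
\item Successor $1$ starts $2r$ binary choices, which write a partial assignment over $\var(Q)$ into the register. If it satisfies $Q$, we continue with this answer, and otherwise we abort.
\end{itemize}
Aborting leads to a non-final position which is its own only successor. The final positions are the halting configurations without abortion. They carry the code of $\top$, so that paths end there.

All of this is computable in polynomial time, and hence by a circuit constructible in polynomial time. By Lemma \ref{lem:univ}, a path can pass through an intermediate position iff $Q$ is unsatisfiable. So runs describe exactly the computations. Each step of $\A$ takes between $1$ and $O(r)$ positions, and the bounds on the cost follow with Lemma \ref{lem:univ}.
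\end{prf}

\begin{theorem}\label{thm:main}
For every SAT algorithm $\A$ (polynomial space, any number of calls) there is a polynomial-time computable map $x\mapsto H_\A(x)$ to clause-sets, such that for every input $x$ on which $\A$ has a computation:
\begin{enumerate}
\item $H_\A(x)$ is unsatisfiable, and
\[ \sqrt{\cost_\A(x)}\ \le\ \res(H_\A(x))\ \le\ \poly(|x|)\cdot\cost_\A(x). \]
\item From any refutation of $H_\A(x)$, of any length $s$, we obtain in time $\poly(|x|,s)$ a computation of $\A$ on $x$, together with refutations of all its unsatisfiable queries.
\end{enumerate}
\end{theorem}
\begin{prf}
Let $S_x$ have $p$ position bits and guard variables $Z$. Put $k:=p+|Z|+1$ and $H_\A(x):=H_k(S_x)$. The upper bound follows from Lemmas \ref{lem:upper} and \ref{lem:sim}.

Consider a refutation of length $s$. If $s\le2^k$, then Theorem \ref{thm:extract} yields a certified run of cost at most $s^2$. If $s>2^k$, then we search through all $2^p$ positions, deciding the guards exhaustively and refuting the unsatisfiable ones by (R4). This takes time $2^{O(k)}\poly(|x|)\le\poly(|x|,s)$. It yields a certified run without repeated positions, whose cost is at most $2^k<s$.

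In both cases Lemmas \ref{lem:univ} and \ref{lem:sim} turn the run into a computation of cost at most $s^2$, with the required refutations.
\end{prf}

\begin{example}\label{exp:ea}
Given a clause-set $F$ and $V\subseteq\var(F)$, let $\A$ guess an assignment $\vp$ to $V$, query $\vp*F$, and abort if it is satisfiable. Suppose some $\vp*F$ is unsatisfiable. Then the resolution length of the one clause-set $H_\A(F,V)$ is polynomially related to $\min_\vp\res(\vp*F)$, and each of its refutations reveals a $\vp$ with $\vp*F$ unsatisfiable.
\end{example}

If the output is unique, then we do not need to read the refutation.

\begin{theorem}\label{thm:var}
Let $\A$ be a SAT algorithm which has a computation on every input $x$, and whose output, a string of $m=\poly(|x|)$ bits, depends only on $x$. From $x$ and $k\ge1$ we can compute in time $\poly(|x|,k)$ a clause-set $H^*$ such that:
\begin{enumerate}
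\item $\res(H^*)\le\poly(|x|,k)\cdot\cost_\A(x)$.
\item For every refutation $R$ of $H^*$ of length at most $2^k$, the output of $\A$ can be read off $\var(R)$ in time $\poly(|x|,k)$.
\end{enumerate}
\end{theorem}
\begin{prf}
Obtain $S_{j,\beta}$ from $S_x$ by keeping as final only the final positions whose $j$-th output bit is $\beta$. It has a run iff $\beta$ is the correct bit, and then it has all the runs of $S_x$. Let $H^*$ be the combination of variable-disjoint copies $K_{j,\beta}$ of $H_k(S_{j,\beta})$. Part 1 follows from Lemmas \ref{lem:mark}, \ref{lem:upper} and \ref{lem:sim}.

By Lemma \ref{lem:mark}, for each $j$ the refutation $R$ marks some $K_{j,\beta}$, and every marked one has $\res(K_{j,\beta})\le2^k$. Then $S_{j,\beta}$ has a run by Theorem \ref{thm:extract}, so $\beta$ is the $j$-th output bit.
\end{prf}

Since $\cost_\A(x)\le2^{\poly(|x|)}$, refutations of length at most $2^k$ exist once $k$ is a sufficiently large polynomial in $|x|$. For $k$ large enough, a solver exceeding this length is also slower than exhaustive search.

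\begin{corollary}\label{cor:aut}
For every clause-set $F$, with $\lambda(F)$ as in Example \ref{exp:A1}:
\begin{enumerate}
\item One call of $\Ores$ yields a maximal autarky, in time polynomial in $|F|$ and the length of the answer. The query has polynomial size, and its resolution length lies between $\sqrt{\lambda(F)}$ and $\poly(|F|)\cdot\lambda(F)$.
\item One call of $\Oz$ and time $\poly(|F|,k)$ yield $\na(F)$, provided the answer comes from a refutation of length at most $2^k$. The query has resolution length at most $\poly(|F|,k)\cdot\lambda(F)$.
\item Under the same proviso, one call of $\Oz$ and time $\poly(|F|,k)$ yield a maximal autarky. Here no bound in terms of $\lambda(F)$ is claimed.
\end{enumerate}
\end{corollary}
\begin{prf}
For Parts 1 and 2, apply Theorems \ref{thm:main} and \ref{thm:var} to the algorithm of Example \ref{exp:A1}, with the lean kernel as output in Part 2. For Part 3 the output must be unique. So first determine the variables of a maximal autarky, and then fix their values one at a time by further queries, preferring the value $0$.
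\end{prf}

\section{Conclusion and outlook}
\label{sec:concl}

We translated the computations of a polynomial-space SAT algorithm into the refutations of one clause-set of polynomial size, and back. For maximal autarkies on $n$ variables, the number of calls is as follows:
\begin{itemize}
\item $\Oo$: in polynomial time, $\log_2n+O(1)$ calls suffice, and the leading factor $1$ is optimal unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\item $\Oz$: one call suffices if the solver's refutation has length at most $2^k$.
\item $\Ores$: one call suffices, with time polynomial in the input and the answer.
\end{itemize}

\begin{question}
Does one call of an arbitrary oracle $\Oz$, with no bound on the length of its refutations, suffice to compute the lean kernel in polynomial time? By Corollary \ref{cor:unique}, a negative answer would separate UP from NP.
\end{question}

\begin{question}
Can the space bound in Theorem \ref{thm:main} be relaxed? This would cover refinement loops which accumulate exponentially many clauses. Our translation needs a whole configuration to fit into one block.
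\end{question}

\begin{question}
For which stronger proof systems does Theorem \ref{thm:main} hold? Theorem \ref{thm:extract} is specific to resolution. For Extended Frege the related proof analysis problem is NP-complete \cite{AARK25}.
\end{question}

\end{document}
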